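# A Short Proof for Learning Two Reward-Mixing MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two reward-mixing MDP, a hidden fair coin decides which of two reward models governs each episode. Kwon, Efroni, Caramanis and Mannor (2021) proved that an $\epsilon$-optimal history-dependent policy can be learned in polynomial time from $\tilde O(\mathrm{poly}(H,\epsilon^{-1})S^2A^2)$ episodes, with no assumption on the dynamics. We give a short, self-contained proof for the same algorithm. If two such mixtures have the same average reward, their four reward models are the corners of a parallelogram. Integrating a mixed derivative over it writes the difference of the trajectory laws exactly in terms of pairwise covariance errors. The resulting bound is $\tilde O(H^6S^2A(H+A)/\epsilon^2)$ episodes, whatever the separation between the reward models.

## 1 Introduction

A reinforcement learning agent must gather its own data, and this is harder when part of the state is hidden. Reward-mixing MDPs (RM-MDPs) are a basic example. The states are visible, but the rewards depend on a hidden context that is redrawn in each episode. Early rewards carry information about later ones, so a good policy must use its history.

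For two equally likely contexts, Kwon, Efroni, Caramanis and Mannor [1] showed that it suffices to estimate reward correlations at pairs of state-actions, fit a model to them, and plan in that model. Some pairs are hard or impossible to visit together, so the estimates have uneven accuracy and the parameters may be unidentifiable. The difficulty is to show that the fitted model still predicts whole trajectories under every policy.

The proof in [1] sorts trajectories into levels by sample counts. It splits each level by the number of state-actions at which the contexts are well separated, recovers parameters where this is possible, and runs separate backward inductions for the resulting cases. We replace these steps by one identity.

**Main Results and Contributions.** We reprove the main theorem of [1] (Theorem 3.2 there), removing its separation factor and its $\log^2(H/\epsilon)$ factor. The new ingredient is Lemma 4.1, which follows from the product rule and the fundamental theorem of calculus. It weights each covariance error by the probability of visiting that pair under the true transitions. Exploration controls exactly this weighted error, so no levels, separation cases or parameter recovery are needed. We also prove the exploration and model-fitting guarantees in full. The only concentration results we quote are Hoeffding's and Markov's inequalities.

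**Related Work.** The algorithm, including the augmented MDP and the linear program, is due to [1]. Its exploration rule comes from Kaufmann et al. [2], who build on Fiechter [3]. Appendix A follows their method of analysis.

The closest later work is by Kwon et al. [4]. They treat any number $M$ of contexts and already obtain $\mathrm{poly}(H)\cdot\tilde O(S^2A^2/\epsilon^2)$ for $M=2$, so the rate $\epsilon^{-2}$ is theirs. Their analysis also avoids parameter recovery. It keeps the levels, and compares trajectory laws by an induction on the number of contexts and the horizon, adapted from Chen and Moitra [5]. At $M=2$, their general comparison lemma involves moments up to order three and a factor $H^3$. Lemma 4.1 involves only second moments and $\binom H2$ terms. Feng et al. [6] turn the recursion of [4] into an explicit coupling. Latent MDPs with context-dependent transitions are handled in [7] by optimistic maximum likelihood.

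Our argument is in the spirit of the interpolation proof of Slepian's Gaussian comparison inequality [8], where covariance differences also multiply second derivatives. We are not aware of an earlier use of the parallelogram identity for this problem.

## 2 Problem Setup

Let $\mathcal S$ and $\mathcal A$ be state and action sets of sizes $S$ and $A$, let $\mathcal X=\mathcal S\times\mathcal A$, and let $H$ be the horizon. We write the initial distribution as $T(\cdot|x_0)$, where $x_0$ is a dummy state-action visited at time $0$.

**Definition 1 (2RM-MDP).** A model $\mathcal M=(T,p,q)$ consists of a transition kernel $T$ and functions $p:\mathcal X\to[0,1]$ and $q:\mathcal X\to\mathbb R$ with
$$|q|\le\rho:=p\wedge(1-p).$$
Each episode has a hidden uniform sign $\xi\in\{\pm1\}$ and starts at $s_1\sim T(\cdot|x_0)$. At time $t=1,\dots,H$, the agent picks $a_t$, forming $x_t=(s_t,a_t)$. It then observes independent draws $r_t\sim\mathrm{Ber}(p(x_t)+\xi q(x_t))$ and $s_{t+1}\sim T(\cdot|x_t)$.

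This is the setting of [1], where $p$ and $q$ are called $p_+$ and $p_-$. Policies may depend on the whole history. The value of $\pi$ is $V^\pi_{\mathcal M}=\mathbb E\sum_{t=1}^H r_t$, and $\pi$ is $\epsilon$-optimal if its value is within $\epsilon$ of the maximum.

**Definition 2 (Admissible law).** A law of trajectories is *admissible* if, for every $0\le t<H$, the conditional law of $s_{t+1}$ given $x_0,\dots,x_t$ is the true kernel $T(\cdot|x_t)$.

Running any policy with the true transitions gives an admissible law, whatever reward probabilities are used.

### 2.1 Notation

We write $\wedge$ for minimum and $\vee$ for maximum. The law of $\tau=(x_t,r_t)_{t=1}^H$ under $\pi$ in $\mathcal M$ is $\mathbb P^\pi_{\mathcal M}$. Total variation distance, $\mathrm{TV}$, is half the $\ell_1$ distance. We set $1/0=\infty$. An empirical mean or distribution with no samples takes any fixed valid value.

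## 3 Algorithms

Along a fixed state-action sequence, the product of the rewards at two different times $i,j$ has mean
$$\mu(x_i,x_j)=p(x_i)p(x_j)+q(x_i)q(x_j).$$
The algorithm of [1] therefore estimates the covariances $q(x)q(y)$ and fits a model to them. Given an internal accuracy $\epsilon'$, a threshold $\epsilon_{pe}$ and a failure probability $\eta$, put
$$\epsilon_0=\epsilon'/H^2,\qquad \iota=20\log\frac{HSA}{\epsilon_{pe}\eta}.$$

> **Algorithm 1.**
> 1. Explore until the uncertainty $U_0$ is at most $\epsilon_{pe}$ (Section 3.1).
> 2. Fit a model $\hat{\mathcal M}=(\hat T,\hat p,\hat q)$ (Section 3.2).
> 3. Return an $\epsilon'$-optimal policy of $\hat{\mathcal M}$ (Appendix C).

We make explicit two choices that [1] leaves open: the constants in the confidence parameters, and the estimator $\hat p$.

### 3.1 Exploring Pairs of State-Actions

In each episode the agent may *mark* up to two time steps. It keeps the following statistics from completed episodes.

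- $n(x)$ is the number of visits to $x\in\mathcal X\cup\{x_0\}$, and $\hat T(\cdot|x)$ is the empirical next-state law.
- $N(x)$ is the number of episodes that visit $x\in\mathcal X$, and $\hat p(x)$ is the average of their rewards at the first such visit.
- $n(x,y)$ is the number of episodes that mark $x$ and then $y$, and $\hat\mu(x,y)$ is the average product of the two marked rewards.

These counts satisfy
$$N(x)\wedge N(y)\ge n(x,y),\qquad N(x)\ge n(x)/H. \tag{1}$$
Define the bonuses
$$b(x)=1\wedge\sqrt{S\iota/n(x)},\qquad b(x,y)=1\wedge\sqrt{\iota/n(x,y)}.$$

Let $v$ be the list of state-actions marked so far in the episode. At $x$, the agent chooses a bit $z$. The next list $v'$ is $v$ with $x$ appended if $z=1$ and $|v|<2$, and is $v$ otherwise. Put $c(v,x,z)=b(v')$ if this step places the second mark, and $c(v,x,z)=0$ otherwise. Starting from $U_{H+1}=0$, compute
$$
\begin{aligned}
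Q_t(v,x,z)&=1\wedge\Big(c(v,x,z)+b(x)+\sum_{s'}\hat T(s'|x)\,U_{t+1}(v',s')\Big),\\
U_t(v,s)&=\max_{a,z}Q_t(v,(s,a),z)\quad(1\le t\le H),\qquad U_0=Q_0(\emptyset,x_0,0).
\end{aligned}\tag{2}
$$
While $U_0>\epsilon_{pe}$, play one episode greedily with respect to $Q$, breaking ties by a fixed rule, and recompute (2). No decision in this phase depends on the rewards.

### 3.2 Fitting an Empirical Model

Put $\hat u(x,y)=\hat\mu(x,y)-\hat p(x)\hat p(y)$ and $\hat\rho=\hat p\wedge(1-\hat p)$. Define the widths
$$w(x)=\sqrt{\iota/N(x)}+\epsilon_0^2,\qquad w(x,y)=\sqrt{\iota/n(x,y)}+\epsilon_0^2.$$
Let $I_{xy}$ be the closed interval with center $\hat u(x,y)$ and radius $w(x,y)$. Let $J_{xy}=I_{xy}$ if $0\notin I_{xy}$, and $J_{xy}=I_{xy}\cup(-I_{xy})$ otherwise. Find any $\tilde q$ such that
$$\tilde q(x)\tilde q(y)\in J_{xy},\qquad \epsilon_0^{10}\le|\tilde q(x)|\le\hat\rho(x)+w(x)\qquad(x,y\in\mathcal X). \tag{3}$$
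Obtain $\hat q(x)$ by clipping $\tilde q(x)$ to $[-\hat\rho(x),\hat\rho(x)]$.

These are the constraints of [1, Appendix B.1]. That paper selects a particular solution, and our proof applies to all of them.

### 3.3 Main Theoretical Results

**Theorem 3.1 (Upper bound).** *Let $\epsilon\in(0,H]$, $\eta\in(0,1)$ and $\epsilon'=\epsilon/32$. Run Algorithm 1 on any 2RM-MDP with any threshold $0<\epsilon_{pe}\le\epsilon'/H^3$. With probability at least $1-\eta$, it uses at most*
$$K=\left\lceil 1600\,\frac{S^2A(H+A)\,\iota}{\epsilon_{pe}^2}\right\rceil$$
*episodes and returns an $\epsilon$-optimal policy.*

To recover Theorem 3.2 of [1], let $\delta=1\wedge\min\{|q(x)|:q(x)\ne0\}$. Take its threshold at accuracy $\epsilon'$, namely $\epsilon_{pe}=(\epsilon'/H^3)(\delta\vee\epsilon'/H^2)$. Simplifying the logarithm as in [1] (say for $\epsilon\le1/2$) gives
$$K=O\Big(\frac{H^6S^2A(H+A)}{\epsilon^2}\Big(\delta\vee\frac{\epsilon}{H^2}\Big)^{-2}\log\frac{HSA}{\epsilon\eta}\Big).$$
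This is the bound of [1] without its factor $\log^2(H/\epsilon)$. A constant rescaling from $\epsilon$ to $\epsilon'$ is also implicit in [1], whose proof ends with error $O(\epsilon)$.

The choice $\epsilon_{pe}=\epsilon'/H^3$ needs no knowledge of $\delta$ and gives the stronger bound
$$K=O\Big(\frac{H^6S^2A(H+A)}{\epsilon^2}\log\frac{HSA}{\epsilon\eta}\Big).$$

**Computational Complexity.** Recursion (2) has polynomial size. Each $J_{xy}$ either excludes zero or is symmetric about it, so (3) separates into magnitudes and signs. The magnitude constraints are linear in the variables $\log|\tilde q(x)|$, with at most two variables per inequality. Such systems are solvable in polynomially many arithmetic operations [9]. The sign constraints require certain pairs of signs to agree or to differ, and graph search solves them. Appendix C gives a polynomial-time planner. With the second choice of threshold, the algorithm thus takes $\mathrm{poly}(S,A,H,1/\epsilon,\log(1/\eta))$ operations, counting evaluations of elementary functions as single operations.

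## 4 Analysis

The proof combines three lemmas. The first compares two models that differ only in $q$.

**Lemma 4.1 (Covariances control trajectories).** *Let $\mathcal M=(T,p,q)$ and $\mathcal M'=(T,p,q')$ be 2RM-MDPs, and put $\Gamma(x,y)=q(x)q(y)-q'(x)q'(y)$. For every policy $\pi$ there are admissible laws $\mathbb P_{ij}$, $1\le i<j\le H$, such that for every trajectory $\tau$,*
$$\mathbb P^\pi_{\mathcal M}(\tau)-\mathbb P^\pi_{\mathcal M'}(\tau)=4\sum_{i<j}(-1)^{r_i+r_j}\,\Gamma(x_i,x_j)\,\mathbb P_{ij}(\tau). \tag{4}$$
*Consequently,*
$$\mathrm{TV}(\mathbb P^\pi_{\mathcal M},\mathbb P^\pi_{\mathcal M'})\le2\sum_{i<j}\mathbb E_{ij}|\Gamma(x_i,x_j)|.$$

The second lemma says that exploration makes the bonuses small on average under every admissible law. Write
$$d(x)=\mathrm{TV}(\hat T(\cdot|x),T(\cdot|x)),\qquad e(x)=|\hat p(x)-p(x)|.$$

**Lemma 4.2 (Exploration).** *With probability at least $1-\eta$, exploration stops within $K$ episodes and its final statistics satisfy the following.*

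*(a) For all $x,y$,*
$$d(x)\le b(x),\qquad e(x)\le\sqrt{\iota/N(x)},\qquad|\hat u(x,y)-q(x)q(y)|\le\sqrt{\iota/n(x,y)}.$$

*(b) For a fresh trajectory drawn from any admissible law,*
$$\mathbb E\,b(x_i,x_j)\le\epsilon_{pe}\quad(1\le i<j\le H),\qquad\mathbb E\,b(x_t)\le2\epsilon_{pe}\quad(0\le t\le H).$$

The third lemma re-centers the fitted model at the true mean $p$, so that Lemma 4.1 applies.

**Lemma 4.3 (Fitting).** *If Lemma 4.2(a) holds, then (3) is feasible. For any solution, let $q'$ be $\hat q$ clipped to $[-\rho,\rho]$. Then*
$$|q'(x)-\hat q(x)|\le e(x),\qquad|q(x)q(y)-q'(x)q'(y)|\le8\big(b(x,y)+\epsilon_0^2\big).$$

Lemma 4.1 is proved in Section 4.1, and the other two in Appendices A and B.

**Proof of Theorem 3.1.** Fix data for which Lemma 4.2 holds, and fix any policy $\pi$. Let $\mathcal M'=(T,p,q')$, with $q'$ from Lemma 4.3. The three lemmas give
$$\mathrm{TV}(\mathbb P^\pi_{\mathcal M},\mathbb P^\pi_{\mathcal M'})\le2\binom H2\cdot8(\epsilon_{pe}+\epsilon_0^2)\le8H^2(\epsilon_{pe}+\epsilon_0^2).$$

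Next, run $\pi$ in $\mathcal M'$ and $\hat{\mathcal M}$ with the same hidden sign. As long as the histories agree, use the same actions and couple each reward and transition maximally. At $x$, the next states differ with probability $d(x)\le b(x)$. The rewards differ with probability at most $2e(x)$, and $e(x)\le\sqrt H\,b(x)$ by (1) and Lemma 4.2(a). Since $\mathbb P^\pi_{\mathcal M'}$ is admissible, a union bound over the first disagreement gives
$$\mathrm{TV}(\mathbb P^\pi_{\mathcal M'},\mathbb P^\pi_{\hat{\mathcal M}})\le\sum_{t=1}^H\mathbb E^\pi_{\mathcal M'}\big[b(x_{t-1})+2\sqrt H\,b(x_t)\big]\le6H^2\epsilon_{pe}.$$

The total reward lies in $[0,H]$. Hence, for every $\pi$,
$$|V^\pi_{\mathcal M}-V^\pi_{\hat{\mathcal M}}|\le14H^3\epsilon_{pe}+8H^3\epsilon_0^2\le14\epsilon'+8(\epsilon')^2/H\le15\epsilon'.$$
An $\epsilon'$-optimal policy of $\hat{\mathcal M}$ therefore loses at most $31\epsilon'\le\epsilon$ in $\mathcal M$. $\square$

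### 4.1 Proof of Lemma 4.1

For $(\alpha,\beta)\in[-1,1]^2$, define
$$\theta_{\alpha\beta}=p+\alpha f+\beta g,\qquad f=\frac{q+q'}2,\qquad g=\frac{q-q'}2.$$
The corners $\pm(1,1)$ give the reward models $p\pm q$, and the corners $\pm(1,-1)$ give $p\pm q'$. By convexity, every $\theta_{\alpha\beta}$ takes values in $[0,1]$. Expanding the products shows that
$$f(x)g(y)+g(x)f(y)=\tfrac12\Gamma(x,y). \tag{5}$$

Fix $\tau$. Let $\ell_t=\theta_{\alpha\beta}(x_t)$ if $r_t=1$, and $\ell_t=1-\theta_{\alpha\beta}(x_t)$ if $r_t=0$. The probability of $\tau$ under the single reward model $\theta_{\alpha\beta}$ is
$$F(\alpha,\beta)=\omega(\tau)\prod_{t=1}^H\ell_t,$$
where $\omega(\tau)$ is the product of the policy and transition probabilities. This factor does not depend on $(\alpha,\beta)$.

Each $\ell_t$ is affine in $(\alpha,\beta)$, with gradient $(2r_t-1)(f(x_t),g(x_t))$. The product rule and (5) therefore give
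$$\partial_\alpha\partial_\beta F=\frac12\sum_{i<j}(-1)^{r_i+r_j}\,\Gamma(x_i,x_j)\,\omega(\tau)\prod_{t\ne i,j}\ell_t.$$
Let $\mathbb E_{\alpha\beta}$ denote the average over $[-1,1]^2$. By the fundamental theorem of calculus,
$$
\begin{aligned}
\mathbb P^\pi_{\mathcal M}(\tau)-\mathbb P^\pi_{\mathcal M'}(\tau)
&=\tfrac12\big[F(1,1)+F(-1,-1)-F(1,-1)-F(-1,1)\big]\\
&=2\,\mathbb E_{\alpha\beta}\big[\partial_\alpha\partial_\beta F\big].
\end{aligned}
$$
This is (4), with
$$\mathbb P_{ij}(\tau)=\mathbb E_{\alpha\beta}\Big[\tfrac14\,\omega(\tau)\prod_{t\ne i,j}\ell_t\Big].$$
To sample from $\mathbb P_{ij}$, draw $(\alpha,\beta)$ uniformly and run $\pi$ with transitions $T$ and reward model $\theta_{\alpha\beta}$, replacing the rewards at times $i$ and $j$ by fair coins. Thus $\mathbb P_{ij}$ is an admissible probability law. Taking absolute values in (4), summing over $\tau$ and halving gives the bound on total variation. $\square$

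## 5 Discussions and Future Work

**Unequal Weights and More Contexts.** Equal weights make the difference of the two mixtures an alternating sum over four corners. For unequal weights, means and covariances do not determine the trajectory law in general, so (4) cannot hold as stated. It would be interesting to find a higher-order identity that replaces the induction in [4].

**Optimality.** For fixed $H$, Theorem 3.1 matches the $\Omega(S^2A^2/\epsilon^2)$ lower bound stated in [1], up to logarithms. We neither use nor reprove that separate result. We have not tried to optimize the power of $H$.

## References

[1] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reinforcement learning in reward-mixing MDPs. NeurIPS, 2021. arXiv:2110.03743.

[2] E. Kaufmann, P. Ménard, O. Darwiche Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. ALT, 2021. arXiv:2006.06294.

[3] C.-N. Fiechter. Efficient reinforcement learning. COLT, 1994.

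[4] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with few latent contexts are learnable. ICML, 2023. arXiv:2210.02594.

[5] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019. arXiv:1803.06521.

[6] W. Feng, Y. Fu, M. Yang, A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

[7] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

[8] D. Slepian. The one-sided barrier problem for Gaussian noise. Bell System Technical Journal 41, 1962.

[9] N. Megiddo. Towards a genuinely polynomial algorithm for linear programming. SIAM Journal on Computing 12, 1983.

[10] J. Pineau, G. Gordon, S. Thrun. Anytime point-based approximations for large POMDPs. Journal of Artificial Intelligence Research 27, 2006.

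## Appendix A: Proof of Lemma 4.2

For the analysis, cut off exploration after $K$ episodes. Along an episode, write $c_t=c(v_t,x_t,z_t)$, with $v_0=\emptyset$ and $z_0=0$. For episode $k$, using the bonuses in force at its start, put
$$G_k=\sum_{t=0}^H\big(c_t+2b(x_t)\big)\le2H+3\le5H.$$
Set $G_k=0$ if the episode is not played. Let $\mathbb E_k$ denote expectation given the earlier episodes.

**Concentration.** We use three events.

*(E1) Throughout exploration, $d(x)\le\frac12\sqrt{S\iota/n(x)}$ for all $x$.*

The successive transitions from $x$ can be drawn in advance as an i.i.d. sequence. Apply Hoeffding's inequality for each $x$, each sample size up to $HK$, and each subset of $\mathcal S$. The failure probability is at most
$$2SA\cdot HK\cdot2^S\exp(-S\iota/2)\le4SAHK\exp(-\iota/2).$$

*(E2) At the end, $e(x)\le\frac13\sqrt{\iota/N(x)}$ and $|\hat\mu(x,y)-\mu(x,y)|\le\frac13\sqrt{\iota/n(x,y)}$ for all $x,y$.*

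Condition on all states, actions and marks. Exploration ignores rewards and the transitions ignore the hidden sign, so the signs remain independent and uniform. Each estimate is then an average of a fixed number of independent unbiased Bernoulli samples, at most one per episode. By Hoeffding's inequality, the failure probability is at most $4S^2A^2\exp(-2\iota/9)$.

*(E3) $\sum_{k\le K}\mathbb E_kG_k\le2\sum_{k\le K}G_k+10H\iota$.*

For $Y_k=G_k/(5H)\in[0,1]$, we have $\mathbb E_k\exp(-Y_k)\le1-\frac12\mathbb E_kY_k\le\exp(-\frac12\mathbb E_kY_k)$. So $\exp\sum_k(\frac12\mathbb E_kY_k-Y_k)$ has mean at most one. By Markov's inequality, the failure probability is at most $\exp(-\iota)$.

Put $\Lambda=HSA/(\epsilon_{pe}\eta)\ge32$. Then $\iota=20\log\Lambda$ and $4SAHK\le13000\,\iota\Lambda^3\eta$, so each failure probability is at most $\eta/3$. Assume from now on that all three events hold. Part (a) follows from (E1), (E2) and (1).

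**Two Bellman inequalities.** Abbreviate $c=c(v,x,z)$ and $TU=\sum_{s'}T(s'|x)U_{t+1}(v',s')$. Then
$$1\wedge\big(c+\tfrac12b(x)+TU\big)\ \le\ Q_t(v,x,z)\ \le\ c+2b(x)+TU. \tag{6}$$
Indeed, if $b(x)=1$ then $Q_t=1$ and both inequalities hold. Otherwise, since $U_{t+1}\in[0,1]$, replacing $\hat T$ by $T$ in (2) changes the sum by at most $d(x)\le b(x)/2$.

**Number of episodes.** Iterating the upper bound in (6) along the greedy policy gives $\epsilon_{pe}<U_0\le\mathbb E_kG_k$ for every episode $k$ that is played. Suppose that all $K$ episodes are played.

At the $j$th visit to $x$, the count in force is at least $j-H$. Thus the bonuses $b(x)$ sum over all visits to at most $H+2\sqrt{S\iota\,n(x)}$, where $n(x)$ is the final count. Likewise, the bonuses collected at a marked pair sum to at most $1+2\sqrt{\iota\,n(x,y)}$.

There are at most $2SA$ values of $x$, with total count at most $2HK$. There are $S^2A^2$ pairs, with total count at most $K$. With $D=S^2A(H+A)$, Cauchy–Schwarz gives
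$$\sum_kG_k\le4SAH+8\sqrt{\iota S^2AHK}+S^2A^2+2\sqrt{\iota S^2A^2K}\le4D+10\sqrt{\iota DK}.$$
By (E3) and $K\ge1600\,\iota D/\epsilon_{pe}^2$,
$$K\epsilon_{pe}<18\,\iota D+20\sqrt{\iota DK}\le38\sqrt{\iota DK}\le\tfrac{38}{40}K\epsilon_{pe}.$$
This is a contradiction. So exploration stops before the cutoff, with $U_0\le\epsilon_{pe}$.

**Part (b).** Fix the final statistics and an admissible law. Mark the fixed times $i<j$ (mark nothing if $H=1$), and put
$$W_t=1\wedge\sum_{h=t}^H\big(c_h+\tfrac12b(x_h)\big),\qquad W_{H+1}=0.$$
We show by backward induction that $\mathbb E[W_t\mid x_0,\dots,x_t]\le Q_t(v_t,x_t,z_t)$.

The induction hypothesis, the bound $Q_{t+1}\le U_{t+1}$ and admissibility give $\mathbb E[W_{t+1}\mid x_0,\dots,x_t]\le TU$. For $t=H$, both sides of this inequality are zero. Since $W_t\le1$ and $W_t\le c_t+\frac12b(x_t)+W_{t+1}$, the lower bound in (6) completes the step.

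Hence $\mathbb EW_0\le U_0\le\epsilon_{pe}$. Part (b) follows because $W_0\ge b(x_i,x_j)$ and $W_0\ge\frac12b(x_t)$ for every $t$. $\square$

## Appendix B: Proof of Lemma 4.3

We use $|\rho(x)-\hat\rho(x)|\le e(x)$ throughout.

**Feasibility.** Start from the true $q$, and raise every magnitude below $\epsilon_0^{10}$ to $\epsilon_0^{10}$, keeping its sign (either sign if it is zero). All entries stay in $[-\frac12,\frac12]$, so each entry and each product of two entries moves by at most $\epsilon_0^{10}\le\epsilon_0^2$. By Lemma 4.2(a), the new products lie in $I_{xy}\subseteq J_{xy}$. The new magnitudes are at most $\rho(x)+\epsilon_0^2\le\hat\rho(x)+w(x)$. Thus (3) is feasible.

**Accuracy.** Let $\tilde q$ be any solution. The first clipping moves it by $|\tilde q(x)-\hat q(x)|\le w(x)$. The second moves it by $|\hat q(x)-q'(x)|\le e(x)\le w(x)$, which proves the first claim.

Fix $x,y$ and put $w=w(x,y)$. Suppose first that $w<1$. The interval $J_{xy}$ has length at most $4w$ and contains both $q(x)q(y)$ and $\tilde q(x)\tilde q(y)$. By (1), $w(x),w(y)\le w$. So at both $x$ and $y$ we have $|\tilde q-q'|\le2w$, $|\tilde q|\le\frac32$ and $|q'|\le\frac12$. Therefore
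$$|q(x)q(y)-q'(x)q'(y)|\le4w+\big(\tfrac32+\tfrac12\big)\,2w=8w.$$
If $w\ge1$, the left side is at most $\frac12$ because $|q|,|q'|\le\frac12$. In both cases it is at most $8(1\wedge w)\le8(b(x,y)+\epsilon_0^2)$. $\square$

## Appendix C: Planning in the Empirical Model

This appendix is needed only for the running time. It is point-based value iteration [10] with a one-dimensional belief.

A policy started at time $t$ in state $s$ has values $V_+,V_-\in[0,H]$ in the two contexts. Under prior $\lambda$ its value is $\lambda V_++(1-\lambda)V_-$. This value, and hence the optimal value, is $H$-Lipschitz in $\lambda$.

Let $m=\lceil H^2/\epsilon'\rceil$. For $t=H,\dots,1$, each state $s$ and each $\lambda\in\{0,\frac1m,\dots,1\}$, store the best policy for $\lambda$ of the following form: play an action, observe $(r,s')$, and continue with a policy stored at $(t+1,s')$. Store its two values as well. At time $H+1$ only the empty policy is stored. The continuation is optimized separately for each $(r,s')$, so the computation takes polynomial time.

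Suppose that for every state and prior, some policy stored at time $t+1$ is $\gamma$-optimal. Applying this to the posteriors shows that each policy stored at time $t$ is $\gamma$-optimal at its grid point. By the Lipschitz bound, it is $(\gamma+H/m)$-optimal at every prior within $1/(2m)$ of that point. After $H$ steps, the best stored policy for $s_1$ and prior $\frac12$ loses at most $H^2/m\le\epsilon'$. $\square$
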